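\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\kl}{\mathrm{kl}}
\newcommand{\A}{\mathcal A}\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\title{One Bet Limits the Power of Adaptive Experiments:\\
A Short Proof of the Own-Design Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A test can expose a wrong model only to the extent that the chosen experiments
separate that model from the truth. The own-design power ceiling of
\citet{choudhary} quantifies this for every adaptive policy and every valid
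test. Its usual proof computes a divergence between path laws, applies data
processing, and uses a monotonicity property of binary relative entropy to
replace the size of the test by its level. We prove the full ceiling by applying
$\log x\le x-1$ once, to the product of a likelihood ratio and a bet on
rejection. The bet is priced at the nominal level, so the same bet serves every
null parameter. No data-processing inequality, monotonicity lemma or variational
formula is needed. The ingredients are classical, and the contribution is the
shorter argument.
\end{abstract}

\section{Introduction}
An adaptive experimenter may spend most of its budget at settings where some
member of a wrong working model fits well. The main theorem of
\citet[Theorem~1]{choudhary} limits what any test can then achieve. If a
level-$\alpha$ test has power $p>\alpha$, the binary relative entropy
$\kl(p\|\alpha)$ cannot exceed the expected misfit that any null member
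accumulates on the selected settings.

One coin toss suggests how to prove this. Let heads have probability $\alpha$
under the null and $p$ under the truth, and reject on heads. The likelihood ratio
of truth to null is $p/\alpha$ on rejection and $(1-p)/(1-\alpha)$ otherwise.
Now attach these two payoffs to the rejection event of an \emph{arbitrary} test
with level $\alpha$ and power $p$. The resulting bet still has expected
logarithm $\kl(p\|\alpha)$ under the truth, and its mean is at most one under
every null. Comparing the bet with the actual likelihood ratio proves the
theorem in one display, equation~\eqref{eq:proof}.

\paragraph{Scope.}
Theorem~\ref{thm:ceiling} is the ceiling at full strength: it covers randomized
adaptive policies, arbitrary parameter sets, all valid tests and outcome
probabilities that may vanish. Corollary~\ref{cor:detector} recovers the version
in Choudhary's appendix, which adds a square-root bound and a specific detector.
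No result from that paper or any other reference is used in the proofs. We do not
address its sufficient conditions for detection or its experiments.

\section{Related work}
\paragraph{Change of measure and data processing.}
Bounds of this type go back to \citet{wald}. For adaptive sampling,
\citet[Lemma~1]{kcg} bound the binary relative entropy between the two
probabilities of an event by the expected accumulated divergence. They apply
Jensen's inequality conditionally on the event and again on its complement.
\citet[Section~2.1]{gms} streamline this to the chain rule followed by data
processing; see also \citet{fano}. That is the simplest published proof we know,
and \citet{choudhary} takes the same route. Both arguments end with the actual
null rejection probability, so a further step is needed to reach $\alpha$.

\paragraph{Duality and betting.}
Another standard route applies the Donsker--Varadhan formula to a multiple of an
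indicator and optimizes the multiplier, as in the treatment of Birg\'e's lemma by
\citet{massart}. For $p<1$, our bet is the normalized exponential tilt that this
optimization finds. It is also the optimal binary bet of \citet{kelly}, written
in the affine form used by \citet{wsr}. The principle that a bet with null mean
at most one cannot beat the likelihood ratio in expected logarithm is Gibbs'
inequality, and is basic to testing with e-values \citep{shafer,rw}.

The closest recent work is by \citet{ds}. They bound the expected logarithm of
any stopped e-variable under adaptive sampling, using a sharper constant than
the classical one, and observe that their inequality contains the lemma of
\citet{kcg}. We therefore claim neither the bet nor the use of e-variables for
testing lower bounds as new. Our point is that, once the bet is written down,
the ceiling needs none of the surrounding theory.

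\section{The power ceiling under adaptive design}
Let the action set $\A$ and outcome set $\Y$ be finite, and fix $0<\alpha<1$.
The truth is $P(\cdot\mid a)$ and the null family is
$\{p_\theta(\cdot\mid a):\theta\in\Theta\}$. Collect all randomization of the
policy and the test in a seed $U$, whose law is the same under every hypothesis,
and put $H_t=(U,Y_1,\ldots,Y_t)$. The action $a_s$ is a measurable function of
$H_{s-1}$. Given $H_{s-1}$, the outcome $Y_s$ has law $P(\cdot\mid a_s)$ under
$\Pp_P$ and law $p_\theta(\cdot\mid a_s)$ under $\Pp_\theta$. Thus, given $U$, an
outcome string of length $t$ has respective probabilities
\[
 L_{P,t}=\prod_{s\le t}P(Y_s\mid a_s),\qquad
 L_{\theta,t}=\prod_{s\le t}p_\theta(Y_s\mid a_s).
\]
The misfit at a setting and the expected design occupancy are
\[
 \delta_\theta(a)=\sum_yP(y\mid a)\log\frac{P(y\mid a)}{p_\theta(y\mid a)},
 \qquad \nu_T(a)=\frac1T\sum_{s\le T}\Pp_P(a_s=a).
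\]
Terms with zero weight count as zero throughout. Set
\[
 K_\theta=T\sum_a\nu_T(a)\delta_\theta(a)=\E_P\sum_{s\le T}\delta_\theta(a_s),
 \qquad D(\nu_T)=\frac1T\inf_\theta K_\theta.
\]
Finally, write
\[
 \kl(r\|\alpha)=r\log\frac r\alpha+(1-r)\log\frac{1-r}{1-\alpha},\qquad
 \kl^{-1}_\alpha(K)=\max\{r\in[\alpha,1]:\kl(r\|\alpha)\le K\}.
\]

\begin{theorem}[Own-design power ceiling]
\label{thm:ceiling}
Fix any policy. If an event $A$ is determined by $H_T$ and satisfies
$\Pp_\theta(A)\le\alpha$ for all $\theta\in\Theta$, then
\[
 \Pp_P(A)\le\kl^{-1}_\alpha\big(TD(\nu_T)\big).
\]
\end{theorem}

\begin{proof}
Let $p=\Pp_P(A)$. We may assume $p>\alpha$, and it suffices to show
$\kl(p\|\alpha)\le K_\theta$ for each $\theta$ with $K_\theta<\infty$. Define
\[
 R=\frac{L_{\theta,T}}{L_{P,T}},\qquad
 W=1+\frac{p-\alpha}{\alpha(1-\alpha)}(\mathbf1_A-\alpha)
  =\begin{cases}p/\alpha&\text{on }A,\\ (1-p)/(1-\alpha)&\text{off }A.\end{cases}
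\]
Under $\Pp_P$, both variables are almost surely positive, even if $p=1$, and take
finitely many values.

The first formula for $W$ gives $\E_\theta W\le1$, and the second gives
$\E_P\log W=\kl(p\|\alpha)$. Given $H_{s-1}$, the logarithm of the $s$th factor
of $R$ has mean $-\delta_\theta(a_s)$ by definition, so $\E_P\log R=-K_\theta$.
Hence
\begin{equation}
\label{eq:proof}
 \kl(p\|\alpha)-K_\theta=\E_P\log(WR)\le\E_P[WR]-1\le\E_\theta W-1\le0.
\end{equation}
The first inequality is $\log x\le x-1$. For the second, fix $U$ and sum over
outcome strings. Each string with $L_{P,T}>0$ contributes
$L_{P,T}WR=L_{\theta,T}W$ to both expectations, and the remaining strings add
nonnegative terms to $\E_\theta W$ only.
\end{proof}

\begin{remark}[The one analytic input is unavoidable]
The ceiling is defined only because $D(\nu_T)\ge0$. With one binary observation
and one null member, this says that $\kl$ is nonnegative. That fact already
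implies $\log x\le x-1$, because
$\varepsilon^{-1}\kl(\varepsilon\|\varepsilon x)\to x-1-\log x$ as
$\varepsilon\downarrow0$. The proof thus uses no analytic fact beyond what is
needed for the statement to make sense. In the coin example of the introduction,
$WR=1$ and every step of \eqref{eq:proof} is an equality.
\end{remark}

\paragraph{The sequential detector.}
The main proof is complete. The appendix version of the ceiling concerns the
universal-inference detector \citep{wrb}
\[
 E_t=\frac{Q_t}{\sup_\theta L_{\theta,t}},\qquad
 Q_t=\prod_{s\le t}q_s(Y_s),\qquad
 \tau=\inf\{t:E_t\ge1/\alpha\},
\]
where $q_s$ is a probability or sub-probability vector determined by $H_{s-1}$.
Set $E_t=0$ if its denominator vanishes. For completeness, we derive that version
from two standard calculations: the first-crossing argument used by
\citet{wald} and \citet{robbins}, and the calculus proof of the binary Pinsker
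inequality.

\begin{proposition}[Validity of the detector]
\label{prop:validity}
Every policy satisfies $\Pp_\theta(\tau<\infty)\le\alpha$ for all
$\theta\in\Theta$.
\end{proposition}

\begin{proof}
Fix $U$ and consider the finite outcome strings that end at a first crossing.
Each satisfies $L_{\theta,t}\le\alpha Q_t$. None is a prefix of another, so they
describe disjoint events when outcomes are drawn from the $q_s$, enlarged to
probability vectors if necessary. Their values $Q_t$ therefore sum to at most
one, and their null probabilities sum to at most $\alpha$. Average over $U$.
\end{proof}

\begin{corollary}[Ceiling for the detector]
\label{cor:detector}
For all policies, horizons $T$ and parameters $\theta$,
\[
 \Pp_P(\tau\le T)\le\kl^{-1}_\alpha\big(TD(\nu_T)\big)
 \le\kl^{-1}_\alpha(K_\theta)\le\alpha+\sqrt{K_\theta/2}.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:validity}, Theorem~\ref{thm:ceiling} applies to
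$A=\{\tau\le T\}$. The second inequality holds because $TD(\nu_T)\le K_\theta$.
For the third, put $r=\kl^{-1}_\alpha(K_\theta)$. Since $x(1-x)\le1/4$,
\[
 K_\theta\ge\kl(r\|\alpha)
 =\int_\alpha^r\Big(\frac rx-\frac{1-r}{1-x}\Big)dx
 =\int_\alpha^r\frac{r-x}{x(1-x)}\,dx\ge2(r-\alpha)^2.\qedhere
\]
\end{proof}

In particular, suppose that a single null member matches the truth at all
settings the policy can reach. Its $K_\theta$ vanishes for every $T$, and so
$\Pp_P(\tau<\infty)\le\alpha$.

\section{Discussion}
Written out in full, all the proofs discussed here share three ingredients: the
mean of the log likelihood ratio, a change of measure, and concavity of the
logarithm in some form. The first is the chain rule in this setting, and we
have computed it directly. The proof of Theorem~\ref{thm:ceiling} uses each
ingredient once. Table~\ref{tab:steps} lists what else each route requires.

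\begin{table}[ht]
\centering\small
\caption{\textbf{Steps from the mean log likelihood ratio to the ceiling.}
Here $q=\Pp_\theta(A)$ is the actual null rejection probability.}
\label{tab:steps}
\begin{tabular}{@{}lp{0.68\linewidth}@{}}
\toprule
Route & Remaining steps\\
\midrule
Conditional Jensen & Set aside events of probability zero; apply Jensen on $A$
and on $A^c$; recombine; show that $\kl(p\|q)$ decreases in $q$ on $[0,p]$.\\[3pt]
Data processing & Prove or cite data processing, or the log-sum inequality on $A$
and $A^c$; show the same monotonicity.\\[3pt]
Duality & Prove or cite the variational inequality; apply it to $c\mathbf1_A$;
compute $\sup_{c\ge0}\{cp-\log(1-\alpha+\alpha e^c)\}$, taking a limit if
$p=1$.\\[3pt]
This paper & Read off $\E_\theta W$ and $\E_P\log W$; apply $\log x\le x-1$.\\
\bottomrule
\end{tabular}
\end{table}

The saving comes from using $\alpha$ at the outset. The first two routes
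establish a bound on $\kl(p\|q)$, although $q$ varies with $\theta$, may vanish,
and does not appear in the theorem. They must then remove it. In
\eqref{eq:proof}, $q$ enters only through the affine quantity $\E_\theta W$, and
the condition $\E_\theta W\le1$ is exactly the hypothesis $q\le\alpha$. The
duality route also handles $q$ directly, but searches over a family of tilts for
a bet that the one-coin example already supplies.

The earlier proofs are short once their standard tools are granted, so the
saving is modest in absolute length. The present proof is a few lines long
without those tools.

\begin{thebibliography}{99}
\small
\bibitem[Choudhary(2026)]{choudhary}
R.~Choudhary. Adaptive experimentation can hide model error: detection limits and
falsification budgets. arXiv:2611.07529, 2026.

\bibitem[Degenne and Serr\'e(2026)]{ds}
R.~Degenne and G.~Serr\'e. The optimal rates of sequential testing and bandit
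identification. arXiv:2612.05673, 2026.

\bibitem[Garivier et~al.(2019)]{gms}
A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true
shape of regret in bandit problems. \emph{Mathematics of Operations Research},
44, 2019. arXiv:1602.07182.

\bibitem[Gerchinovitz et~al.(2020)]{fano}
S.~Gerchinovitz, P.~M\'enard and G.~Stoltz. Fano's inequality for random
variables. \emph{Statistical Science}, 35, 2020. arXiv:1702.05985.

\bibitem[Kaufmann et~al.(2016)]{kcg}
E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models. \emph{Journal of Machine Learning
Research}, 17, 2016. arXiv:1407.4443.

\bibitem[Kelly(1956)]{kelly}
J.~L. Kelly, Jr. A new interpretation of information rate. \emph{Bell System
Technical Journal}, 35, 1956.

\bibitem[Massart(2007)]{massart}
P.~Massart. \emph{Concentration Inequalities and Model Selection}. Lecture Notes
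in Mathematics 1896, Springer, 2007.

\bibitem[Ramdas and Wang(2025)]{rw}
A.~Ramdas and R.~Wang. \emph{Hypothesis Testing with E-values}. 2025.
arXiv:2410.23614.

\bibitem[Robbins(1970)]{robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Shafer(2021)]{shafer}
G.~Shafer. Testing by betting: a strategy for statistical and scientific
communication. \emph{Journal of the Royal Statistical Society A}, 184, 2021.

\bibitem[Wald(1945)]{wald}
A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of
Mathematical Statistics}, 16, 1945.

\bibitem[Wasserman et~al.(2020)]{wrb}
L.~Wasserman, A.~Ramdas and S.~Balakrishnan. Universal inference.
\emph{Proceedings of the National Academy of Sciences}, 117, 2020.

\bibitem[Waudby-Smith and Ramdas(2024)]{wsr}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
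betting. \emph{Journal of the Royal Statistical Society B}, 86, 2024.
\end{thebibliography}
\end{document}
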